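# ONE BIT PER CONDITION: A DISTANCE-FUNCTION PROOF OF THE MEMORY-ERROR LOWER BOUND FOR CONTINUAL FORECASTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A forecaster with finite memory cannot be accurate under every pattern of drift. *The Price of Not Forgetting* makes this precise for anchored Lipschitz translations: on a condition space of dimension $D$, any $M$-bit representation has worst-case Wasserstein error at least of order $(M+1)^{-1/D}$. Its proof glues signed bumps together and clears a neighborhood of the anchor. We show that neither step is needed. Let the drift be the distance to a set containing the anchor. Such a drift is automatically Lipschitz and anchored, and an accurate forecast reveals the set. One count then gives both the deterministic and the randomized bound, each with twice the stated constant. The proof is self-contained, and the resulting deterministic constant is the best universal one.

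## 1 INTRODUCTION

Freezing one expert per regime prevents forgetting at a cost in memory. Anonymous (2027), henceforth *the source paper*, quantifies this cost. Its upper certificates (Theorems 1 and 2 there) follow from a triangle inequality and a cover. Its minimax lower bound (Theorem 3 there) shows that, on anchored translations, no use of the same memory achieves a better exponent. This lower bound carries the weight of the paper's rate match, and it is the theorem we reprove.

The main work in the original proof is building many admissible drifts that a forecaster must tell apart. The construction prescribes values at separated conditions and fills in the rest of the space, subject to the Lipschitz constant and the anchor.

We prescribe only where the drift vanishes. Take the anchor and $M+1$ further conditions, all well separated. For any subset $S$ of them containing the anchor, translate the base law by $L\operatorname{dist}(c,S)$. An accurate forecaster reveals which of the chosen conditions have not drifted, so it reveals $S$. This takes $M+1$ bits, and it has only $M$.

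The paper provides:

- **A short proof of the full lower bound** (Theorem 1), including its randomized and packing clauses, with both constants doubled.
- **The rate match and the sharp constant** (Corollary 1 and Proposition 1). The matching exponent follows as before, and the deterministic factor $1/2$ cannot be increased uniformly over condition spaces.

## 2 RELATED WORK

**Entropy of Lipschitz classes.** Lower bounds from disjoint signed bumps go back to Kolmogorov & Tikhomirov (1959), and the source paper follows this method. Lanthaler (2024, Proposition 3.2) bounds the entropy of Lipschitz functions on a general compact metric space from below and deduces bit-complexity bounds. Hong et al. (2026, Lemma B.21) determine its order under volume-growth assumptions.

**Shattering by Lipschitz functions.** The closest alternative is to realize arbitrary labels on a separated set. The extension theorem of McShane (1934) does this, and Gottlieb et al. (2014) use that theorem in bounding the fat-shattering dimension of Lipschitz classes. Ashlagi et al. (2026, Theorem 4.2) identify this dimension exactly with a packing number. These works concern learnability rather than anchored coding, but the method adapts. Section 4 includes it in the comparison.

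**Theoretical tools.** Our ingredients are classical. Distances to sets of training points appear as Lipschitz classifiers in von Luxburg & Bousquet (2004). The map $S\mapsto\operatorname{dist}(\cdot,S)$ is the standard embedding of the Hausdorff metric into the uniform norm (see Beer, 1993), and counting subsets of a separated set is the usual way to bound the entropy of that metric from below. Averaging over targets to handle random codes is the easy direction of the principle of Yao (1977). What we contribute is the use of one distance function to handle admissibility, anchoring and recovery together. No cited result is used as a black box.

## 3 METHOD

Section 3.1 fixes the model, which is that of the source paper. Section 3.2 states the lower bound, and Section 3.3 compares it with upper bounds on the same class. Appendices A–D contain the proofs.

### 3.1 PROBLEM SETUP

Fix a metric space $(\mathcal C,d_{\mathcal C})$ of conditions, an anchor $c_0\in\mathcal C$, a constant $L>0$, and a base law $\nu_0\in\mathcal P_2(\mathbb R^d)$ with $d\ge1$. Write $\nu_v:=(\mathrm{id}+v)_\#\nu_0$ for its translate by $v\in\mathbb R^d$. The *anchored translation class* is

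$$\mathcal T_L^0:=\{c\mapsto\nu_{\tau(c)}\;:\;\tau:\mathcal C\to\mathbb R^d\text{ is $L$-Lipschitz},\ \tau(c_0)=0\}.$$

Error is measured by $d_\infty(g,f):=\sup_{c}W_2(g(c),f(c))$. Let $P(\mathcal T_L^0,\rho)$ be the largest size of a subfamily whose pairwise distances exceed $\rho$.

A *deterministic $M$-bit code* encodes each $f\in\mathcal T_L^0$ as one of $2^M$ states and decodes the state into a map $\hat f:\mathcal C\to\mathcal P_2(\mathbb R^d)$. The decoded map is otherwise unrestricted. A *randomized code* also depends on a random seed whose law does not depend on $f$. The seed holds all coins of the encoder and decoder, may be shared, and costs no memory. Errors are assumed measurable in the seed. The minimax risks are

$$\mathfrak R_M^{\rm det}:=\inf_{\text{deterministic}}\ \sup_{f\in\mathcal T_L^0}d_\infty(\hat f,f),\qquad \mathfrak R_M^{\rm rand}:=\inf_{\text{randomized}}\ \sup_{f\in\mathcal T_L^0}\mathbb E\,d_\infty(\hat f,f).$$

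Let $N(r)$ be the least number of closed radius-$r$ balls, centered in $\mathcal C$, needed to cover $\mathcal C$.

**Assumption 1** (Power-law entropy; the source paper's Assumption 4)**.** The diameter $R$ of $\mathcal C$ is positive and finite, and for some $D,c_1,c_2>0$,

$$c_1(R/r)^D\le N(r)\le c_2(R/r)^D,\qquad 0<r\le R.$$

### 3.2 THE MINIMAX LOWER BOUND

**Theorem 1** (Anchored-translation lower bound)**.** *Let Assumption 1 hold, let $M\ge0$ be an integer, and put $s_M:=R\,\big(c_1/(M+1)\big)^{1/D}$. Then*

$$\mathfrak R_M^{\rm det}\ge\frac{Ls_M}{2},\qquad \mathfrak R_M^{\rm rand}\ge\frac{Ls_M}{4}.\tag{1}$$

*In addition, $\mathfrak R_M^{\rm det}\ge\varepsilon$ if $2^M<P(\mathcal T_L^0,2\varepsilon)$.*

The source paper's Theorem 3 is this statement with $Ls_M/4$ and $Ls_M/8$ in Equation 1. The proof, in Appendix B, uses only the lower half of Assumption 1.

### 3.3 A SAME-CLASS COMPARISON

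Combining Theorem 1 with the source paper's codebook construction recovers its Corollary 1, with the improved lower bound.

**Corollary 1** (Matching exponent)**.** *Let Assumption 1 hold, and treat nets of $\mathcal C$ as public data. Suppose a public $q$-bit codebook, $q\ge1$, contains a law within $W_2$-distance $\eta$ of each $\nu_v$ with $\|v\|\le LR$. For each integer $M\ge q$ and $k=\lfloor M/q\rfloor$,*

$$\frac{LR}{2}\Big(\frac{c_1}{M+1}\Big)^{1/D}\le\mathfrak R_M^{\rm det}\le\eta+LR\Big(\frac{c_2}{k}\Big)^{1/D}.$$

*For fixed $q$, both sides have order $M^{-1/D}$ as long as $\eta\le LR(c_2/k)^{1/D}$.*

**Proposition 1** (Sharp universal constant)**.** *For no $\kappa>1/2$ does $\mathfrak R_M^{\rm det}\ge\kappa Ls_M$ hold in every instance of Theorem 1.*

## 4 WHY DISTANCES, NOT BUMPS

Table 1 compares our proof with the original and with the shortest alternative we know, an adaptation of the shattering argument. All three select separated conditions and count states. They differ in the work between these two steps.

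Table 1: What each route must establish.

| | Signed bumps (source paper) | Shattering, adapted | This paper |
|---|---|---|---|
| Drift | Signed sum of truncated cones | Extension of two-valued data | $L\operatorname{dist}(\cdot,S)$ |
| Lipschitz bound | Disjoint supports, then three cases | Check the data, then prove or cite an extension theorem | Triangle inequality |
| Anchor | Show that at most one cone meets it, delete that cone, and recount | Fix its label and recenter | It belongs to $S$ |

The extension theorem can be avoided by using a difference of distances to the two label classes. That function does not vanish at the anchor, and its value there depends on the labeling, so it still needs correction. A single distance needs none: it is admissible for every $S$ containing the anchor, whether or not $S$ is separated. Separation is used just once, to read $S$ off the forecast.

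The factor of two is a by-product. The shattering route can also attain it. So can the original bumps, which are $4\varepsilon$ apart although the source paper uses only that they are more than $2\varepsilon$ apart.

## 5 LIMITATIONS

The simplification concerns the minimax lower bound. Appendix C repeats the source paper's short upper-bound arguments for completeness, and we claim no improvement to them. Its adapter, saturation, streaming and empirical results are outside our scope. Proposition 1 lets the dimension grow, so it does not determine the best constant on a fixed space. We do not claim that the randomized constant is sharp.

## 6 CONCLUSION

An accurate forecaster must remember, for each of many separated conditions, whether that condition has drifted. Distance functions realize every possible answer inside the anchored class. The minimax lower bound follows by counting those answers.

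## AI USE STATEMENT

An AI system produced the arguments and text of this paper. The proofs have not been formally verified.

## A NOTATION AND ELEMENTARY FACTS

For finite nonempty $S\subseteq\mathcal C$, put $\operatorname{dist}(c,S):=\min_{z\in S}d_{\mathcal C}(c,z)$. This function is 1-Lipschitz: minimize $d_{\mathcal C}(c,z)\le d_{\mathcal C}(c,c')+d_{\mathcal C}(c',z)$ over $z\in S$.

Translations satisfy $W_2(\nu_v,\nu_w)=\|v-w\|$. Indeed, every coupling $(Y,Y')$ has $\mathbb E\|Y-Y'\|^2\ge\|\mathbb EY-\mathbb EY'\|^2=\|v-w\|^2$, with equality for $(X+v,X+w)$, $X\sim\nu_0$.

Finally, $N(R)=1$ gives $c_1\le1$, so $s_M\le R$.

## B PROOF OF THEOREM 1 (MINIMAX LOWER BOUND)

**Step 1 (the drifts).** Fix $0<r<s_M$, so that $N(r)>M+1$. Starting from $c_0$, we can therefore pick $M+1$ further points, each farther than $r$ from all earlier ones. Let $Z$ consist of these points and $c_0$, and fix a unit vector $u\in\mathbb R^d$. For each of the $2^{M+1}$ sets $S$ with $c_0\in S\subseteq Z$, define

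$$f_S(c):=\nu_{L\operatorname{dist}(c,S)\,u}.$$

Since $\operatorname{dist}(\cdot,S)$ is 1-Lipschitz and vanishes at $c_0$, we have $f_S\in\mathcal T_L^0$.

**Step 2 (the count).** For $z\in Z$, the distance $W_2(f_S(z),\nu_0)=L\operatorname{dist}(z,S)$ is zero if $z\in S$ and exceeds $Lr$ otherwise. By the triangle inequality, any map $g$ with $d_\infty(g,f_S)\le Lr/2$ thus determines $S$:

$$S=\{z\in Z:\ W_2(g(z),\nu_0)\le Lr/2\}.$$

A deterministic code outputs at most $2^M$ maps, so its error exceeds $Lr/2$ for at least half of the sets $S$. Its worst error therefore exceeds $Lr/2$, and its average error over $S$ exceeds $Lr/4$. For a randomized code, the average bound holds for every seed and hence in expectation, so some $f_S$ has expected error at least $Lr/4$. Letting $r\uparrow s_M$ proves Equation 1.

The packing clause is the usual pigeonhole argument. Among more than $2^M$ targets at pairwise distances above $2\varepsilon$, two share a state, and their common decoded map is farther than $\varepsilon$ from one of them. □

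## C PROOF OF COROLLARY 1 (MATCHING EXPONENT)

The arguments in this appendix are those of the source paper. For $k\ge1$, put $\rho_k:=R\min\{1,(c_2/k)^{1/D}\}$. Then $N(\rho_k)\le k$: one ball suffices if $\rho_k=R$, and Assumption 1 applies otherwise.

Fix a public $\rho_k$-net with at most $k$ points. At each net point $z$, anchoring gives $\|\tau(z)\|\le LR$, so we can store a codeword within $\eta$ of $\nu_{\tau(z)}$. This takes at most $kq\le M$ bits. Answer each condition with the codeword of a nearest net point. The error is at most $\eta+L\rho_k$, and Theorem 1 supplies the lower bound. Since $M+1\le(k+1)q\le2kq$, the upper bound in the stated range of $\eta$ is at most $2LR\big(2qc_2/(M+1)\big)^{1/D}$. □

**The clamping certificates.** The source paper's Theorems 1 and 2 follow in the same way. Suppose each eligible center $z$ has a $q$-bit expert whose forecast $p_z$ is within $e$ of the true law $\mu_z$; there, $e=C\bar\epsilon$. For every law $\mu$,

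$$W_2(p_z,\mu)\le e+W_2(\mu_z,\mu).\tag{2}$$

*Observed regimes.* Consider $n$ distinct laws of diameter $\Delta$. By Equation 2, serving the nearest center has error at most $e$ plus the covering radius of the centers. The best radius $r_k$ with at most $k$ centers is at most $\Delta$, and is zero for $k\ge n$. Suppose $\Delta>0$ and the internal covering numbers are at most $(\Delta/r)^{D'}$ for $0<r\le\Delta/2$. Substituting $r=\Delta k^{-1/D'}$ gives $r_k\le\Delta k^{-1/D'}$ for $k\ge\lceil2^{D'}\rceil$. A budget $M\ge q$ allows $k=\min\{n,\lfloor M/q\rfloor\}$.

*All conditions.* Suppose $W_2(\mu_c,\mu_{c'})\le A\,d_{\mathcal C}(c,c')+B$. By Equation 2, a finite center set $S$ gives error at most $e+B+A\sup_c\operatorname{dist}(c,S)$. For the net above, with $k=\lfloor M/q\rfloor$, this is at most $e+B+A\rho_k$.

## D PROOF OF PROPOSITION 1 (SHARP CONSTANT)

Take $d=1$, an integer $D\ge1$, and the torus $\mathcal C=(\mathbb R/2\mathbb Z)^D$ with the maximum metric, so that $R=1$. For $0<r\le1$, a radius-$r$ ball has normalized volume $r^D$, and $\lceil1/r\rceil^D\le(2/r)^D$ such balls cover the torus. Assumption 1 therefore holds with $c_1=1$ and $c_2=2^D$.

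For an admissible $\tau$, the interval $[\min\tau,\max\tau]$ contains $0$ and has length at most $L$. Its midpoint thus lies in $[-L/2,L/2]$. Split the latter interval into $2^M$ equal cells and encode a cell containing the midpoint. Decode it as the constant forecast $\nu_t$, where $t$ is the center of the cell. This gives

$$\mathfrak R_M^{\rm det}\le\frac L2\,(1+2^{-M}).$$

Now take $D=M\to\infty$. Then $s_M=(M+1)^{-1/M}\to1$, so $\limsup\mathfrak R_M^{\rm det}/(Ls_M)\le1/2$. □
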